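# Correction of Sensor Degradation without Exposure Records: Four Sensors and the Generalized Pareto Exception

Claude

*Autonomous unpublished manuscript*

## Abstract

Redundant sensors are usually corrected for degradation by comparing them at known exposures. We study the case in which the exposures are unknown. Sensor $j$ reads $s(t)\,d(U(t)+q_jW(t))$, and we know neither the signal $s$, the degradation function $d$, the dose $W$, the shared ageing $U$, nor the distinct rates $q_j$.

Let $d$ be analytic with $d'<0$, and let $U,W$ be continuous, nondecreasing and initially zero. We prove that four noiseless sensors determine $d$ up to the unit of exposure, and the signal on an initial interval, unless $d$ is a generalized Pareto survival function. The signal is then determined at all times if $dd''/d'^2$ has at most one local extremum, or if $U,W$ are required to be analytic. For generalized Pareto functions no number of sensors determines the signal, and three sensors do not suffice in general.

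We also treat Gaussian noise, for Lipschitz $U,W$ with dose rate bounded below and sufficiently smooth, nondegenerate $d$. Away from the start of the mission, the correction can be estimated up to a constant factor at the uniform rate $(\log n/n)^{1/3}$. Even a perfect reference instrument would not improve this rate.

## 1 Introduction

Radiometers that monitor total solar irradiance lose sensitivity while they look at the Sun. Missions therefore carry copies of the same sensor, open them at different duty cycles, and infer the loss from their ratios. Kolar et al. (2020) showed that this needs no parametric model of the loss. From two noiseless readings $s(t)d(e_a(t))$ and $s(t)d(e_b(t))$, their iteration recovers both the signal $s$ and the degradation function $d$.

The exposures $e_a,e_b$ must still be given to that algorithm, and they are not measured. The damaging dose per hour varies over the mission. Copies of a sensor may age at different speeds. Ageing that continues behind a closed shutter affects the back-up too, and appears in no shutter log.

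Our goal is to decide when the readings alone determine the signal. We allow for all three effects by writing the exposure of sensor $j$ as $U(t)+q_jW(t)$, with $U$, $W$ and $q_j$ unknown. The answer involves the *generalized Pareto* functions

$$d(x)=(1+\xi x/c)^{-1/\xi},\qquad c>0,\ \xi\in\mathbb R,$$

where $\xi=0$ means $\exp(-x/c)$. They include linear, purely exponential and purely hyperbolic decay. We prove the following.

1. **Classification.** Among analytic $d$, four sensors determine the signal on an initial interval if and only if $d$ is not generalized Pareto. In that case they determine it at all times under either of the two conditions in the abstract. Without these conditions, a finite number of sensors depending on $d$ suffices (Proposition 1, Theorem 1).
2. **Number of sensors.** Three sensors fail even when $d$, $U$ and $W$ are analytic and $dd''/d'^2$ is strictly monotone (Proposition 2).
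3. **Noise.** On a class of sufficiently smooth, nondegenerate $d$ and Lipschitz $U,W$, defined in Section 2.1, the four-sensor problem is stable. The minimax rate for the correction on $[t_0,1]$, with $t_0>0$ and up to a constant factor, is $(\log n/n)^{1/3}$. It stays the same if $s$, $d$, $U$ and the $q_j$ are revealed (Theorems 2 and 3).

Two assumptions run through the paper. The record starts when the sensors are new, and shared ageing acts through the same function $d$ as the dose. A separate factor multiplying all sensors is indistinguishable from the signal.

### 1.1 Related Work

Physical corrections of the VIRGO radiometers use parametric degradation functions (Anklin et al., 1998) and proxies for the dose, such as the Mg II index (Fröhlich, 2014). Ball et al. (2016) test empirically whether sensors of one type degrade alike. The closest work is Kolar et al. (2020), applied to VIRGO by Finsterle et al. (2021). Its convergence theorem needs only two sensors and a continuous $d$, but it assumes known exposures and no noise. We know of no earlier identification theorem for this problem with unknown exposures.

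Self-modeling regression (Lawton et al., 1972) fits a common unknown shape to several curves, but the argument of the curves is observed. BahooToroody and Abaei (2026) study identifiability of linearly mixed degradation mechanisms, using healthy reference data and labelled interventions. With a continuum of sensors and $U=0$, our uniqueness question becomes the functional equation studied by Lundberg (1977). Here that equation holds only along finitely many curves, so it cannot be differentiated in the sensor variable.

We borrow three classical ideas. The ratio $G''/G'$ is, up to sign, the risk-aversion index of Pratt (1964), and Lemma 1 is a zero-counting form of his comparison argument. Comparing curves through a differential invariant is the idea behind signature curves (Calabi et al., 1998). Proposition 1 rests on the threshold stability of generalized Pareto laws (Balkema and de Haan, 1974; Pickands, 1975).

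Section 2 sets up the model and the correction method. Section 3 proves the identification theorems, and Section 4 treats noise. Section 5 applies the results to the parametric families of Kolar et al. The stability proof is in the Appendix.

### 1.2 Notation

Time runs over $[0,1]$, and the sensors are numbered $j=1,\dots,K$. We write $y(t)$ for a continuous-time reading and $Y[k]$ for a sample at time $k/n$. A tilde marks a competing explanation of the same data. For a vector $z$, the vector $z+\lambda$ has $\lambda$ added to each coordinate. Analytic means real analytic. The constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend only on the fixed parameters of the statement at hand.

## 2 Degradation Modeling and Correction

A *system* consists of

- a signal $s:[0,1]\to(0,\infty)$, with no regularity assumed;
- continuous nondecreasing *clocks* $U,W$, with $U(0)=W(0)=0$ and $W(t)>0$ for $t>0$;
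- rates $0\le q_1<\dots<q_K$;
- a positive $C^2$ function $d$ on an open interval containing all exposures, with $d(0)=1$ and $d'<0$.

The noiseless measurement model is

$$y_j(t)=s(t)\,d(e_j(t)),\qquad e_j(t)=U(t)+q_jW(t).\tag{1}$$

The order of the rates is visible in the readings, so the numbering is no restriction. The noisy measurement model is

$$Y_j[k]=y_j(k/n)+\varepsilon_j[k],\qquad k=1,\dots,n,\tag{2}$$

with independent $\varepsilon_j[k]\sim\mathcal N(0,\sigma_j^2)$ and fixed $\sigma_j>0$.

### 2.1 Degradation Modeling

We regard exposure as a function of degradation. Put

$$g=-\log d,\qquad G=g^{-1},\qquad z_j(t)=g(e_j(t)),\qquad p_j=\frac{q_j-q_1}{q_K-q_1}.$$

The differences $z_j-z_1=\log(y_1/y_j)$ are observed, and $s=y_1\exp(z_1)$. Correction therefore amounts to locating the vector $z(t)$, which is known up to a shift. The model says that $G(z_j(t))$ is an affine function of $p_j$. We call any strictly increasing vector $z$ with this property a *window* of $(G,p)$.

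The *index* of a function $F$ with $F'>0$ is $F''/F'$. We denote the index of $G$ by $\kappa$. Differentiating $G'\circ g=1/g'$ gives

$$\kappa\circ g=(1/g')'=dd''/d'^2-1.\tag{3}$$

Thus $\kappa$ is a constant $\xi$ exactly when $1/g'=c+\xi x$, that is, when $d$ is generalized Pareto. We also use the identity

$$\frac{\partial}{\partial\lambda}\log\big(G(z_{j+1}+\lambda)-G(z_j+\lambda)\big)=\frac{\int_{z_j+\lambda}^{z_{j+1}+\lambda}\kappa\,G'}{\int_{z_j+\lambda}^{z_{j+1}+\lambda}G'}.\tag{4}$$

**The class for the noisy model.** Let $K=4$. Fix $L\ge4$, $Z>0$, an integer $m\ge5$ and $M>0$, and put $I=[-1/L,Z+1/L]$. Let $\mathcal G$ consist of the functions $G\in C^{m+2}(I)$ with $G(0)=0$, $G'(0)=1$, $G'>0$ and

$$|\kappa|\le L,\qquad \tfrac1L\le|\kappa'|\le L,\qquad |\kappa''(0)-\kappa(0)\kappa'(0)|\ge\tfrac1L,\qquad \|\kappa\|_{C^m}\le M.\tag{5}$$

The condition $G'(0)=1$ fixes the unit of exposure. The two lower bounds in (5) are our nondegeneracy conditions.

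The class $\mathcal C$ consists of the systems such that

- $G\in\mathcal G$, $z_4(1)\le Z$ and $1/L\le s\le L$;
- $q_1\ge1/L$, $q_{j+1}-q_j\ge1/L$ and $q_4\le1$;
- the clocks are Lipschitz, with $0\le U'\le L$ and $1/L\le W'\le L$ almost everywhere.

For these systems $p$ lies in the set $\mathcal P$ of vectors with $p_1=0$, $p_4=1$ and gaps at least $1/L$. Put $\rho_0=2L^2\exp(LZ)$ and $\rho=\rho_0^2$. Since $|\log G'|\le LZ$ on $[0,Z]$,

$$z_1(t)\ge2t/\rho_0,\qquad z_{j+1}(t)-z_j(t)\ge2t/\rho_0,\qquad z_4(t)\le\rho_0t/2.\tag{6}$$

A window is *regular* if $0<z_4\le Z$ and if $z_1$ and all three gaps are at least $z_4/\rho$.

### 2.2 Blind Correction

For $G\in\mathcal G$, $p\in\mathcal P$ and $z\in I^4$, define three slopes and two defects:

$$S_j(G,p;z)=\frac{G(z_{j+1})-G(z_j)}{p_{j+1}-p_j}\quad(j=1,2,3),\qquad D_j=|S_{j+1}-S_j|\quad(j=1,2).$$

Windows have $D_1=D_2=0$. The method first learns $(G,p)$ from long averages, and then locates each window from short averages.

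Let $h_1$ and $h_2$ be $(\log n/n)^{1/5}$ and $(\log n/n)^{1/3}$, rounded up to multiples of $1/n$. Below, $\zeta$ is restricted so that the coordinates of $\zeta+r^h(t)$ lie in $[-1/(2L),Z+1/(2L)]$.

**Algorithm 1 (CorrectBlind).**

1. For $h\in\{h_1,h_2\}$, compute
$$\bar Y_j^h(t)=\frac1h\int_{t-h}^tY_j[\lceil n\tau\rceil]\,d\tau,\qquad r_j^h(t)=\log\frac{\bar Y_1^h(t)}{\bar Y_j^h(t)}.$$
2. Choose $(\hat G,\hat p)\in\mathcal G\times\mathcal P$ to minimize, within $1/n$,
$$\sup_{2h_1\le t\le1}\ \min_{0\le\zeta\le\rho_0t}\ \max_{j=1,2}D_j\big(\hat G,\hat p;\zeta+r^{h_1}(t)\big).$$
3. For $t\ge h_2$, let $\hat\zeta(t)$ be the smallest minimizer of $D_1(\hat G,\hat p;\zeta+r^{h_2}(t))$.
4. Return $\hat z_j(t)=\hat\zeta(t)+r_j^{h_2}(t)$ and the corrected samples $Y_j[k]\exp(\hat z_j(k/n))$.

Wherever the output is undefined, set $\hat z=0$. Step 2 can be run over a countable dense set, which makes the output measurable. We make no claim about its computational cost.

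## 3 Identification Theorems

This section concerns the noiseless model. If two systems have the same readings, then

$$\tilde z_j(t)=z_j(t)+\lambda(t),\qquad \lambda=\log(\tilde s/s).$$

The function $\lambda=\tilde z_1-z_1$ is continuous and $\lambda(0)=0$. We must decide whether it vanishes. We first give two obstructions and then the positive result.

**Lemma 1.** *Let $F,\tilde F$ be $C^2$ functions on intervals, with positive derivatives and indices $\kappa,\tilde\kappa$. Suppose that $\tilde F(z_j+\lambda)=AF(z_j)+B$ at points $z_1<\dots<z_K$, where $A>0$. Then $\tilde\kappa(\zeta+\lambda)=\kappa(\zeta)$ at $K-2$ distinct points $\zeta\in(z_1,z_K)$.*

*Proof.* By Rolle's theorem, $\tilde F'(z+\lambda)=AF'(z)$ at $K-1$ points. Apply Rolle's theorem again, to $\log\tilde F'(z+\lambda)-\log F'(z)$. ∎

**Proposition 1 (generalized Pareto degradation).** *Let $d$ be generalized Pareto and $K$ arbitrary. There is a system with the same $d$, rates and readings such that $\tilde s(t)\ne s(t)$ for all $t>0$. If $\xi\ge0$, then $\tilde s/s$ can be any continuous nondecreasing function that starts at $1$.*

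*Proof.* Rescale exposure so that $c=1$. Then $d(v+(1+\xi v)x)=d(v)d(x)$. For a continuous nondecreasing $V$ with $V(0)=0$, put

$$\tilde U=V+(1+\xi V)U,\qquad \tilde W=(1+\xi V)W,\qquad \tilde s=s/d(V).$$

The readings are unchanged. If $\xi\ge0$, then $\tilde U,\tilde W$ are clocks for every $V$, and $d$ maps $[0,\infty)$ onto $(0,1]$.

If $\xi<0$, take $V=\nu W$ with small $\nu>0$. Then $\tilde W=W+\xi\nu W^2$ is a clock. So is $\tilde U$, because $1+\xi\tilde U=(1+\xi V)(1+\xi U)$ is a product of positive nonincreasing functions. ∎

**Proposition 2 (three sensors).** *Let $K=3$. Let $d$ be analytic with $\kappa'\ne0$ on $[0,z_3(1)]$, and let $U,W$ be analytic on $[0,1]$ with $U',W'>0$. There is another system with these properties, and with the same rates and readings, such that $\tilde s(t)\ne s(t)$ for all $t>0$.*

*Proof.* Define $G_\nu$ by $G_\nu(0)=0$ and $G_\nu'(z)=G'(z)\exp(\nu z^2/2)$. Its index is $\kappa(z)+\nu z$. With $z_j=z_j(t)$ and square brackets denoting divided differences, put

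$$\Psi(\nu,\lambda,t)=\frac{G_\nu[z_1+\lambda,z_2+\lambda,z_3+\lambda]}{G_\nu[z_1+\lambda,z_2+\lambda]}.$$

This function is analytic, including at $t=0$, where it equals $(\kappa(\lambda)+\nu\lambda)/2$. For $t>0$,

$$1+(z_3-z_1)\Psi=\frac{G_\nu[z_2+\lambda,z_3+\lambda]}{G_\nu[z_1+\lambda,z_2+\lambda]}.\tag{7}$$

By (4), the logarithmic derivative of (7) in $\lambda$ at $\nu=\lambda=0$ is the difference of weighted means of $\kappa$ over two adjacent intervals. Since $\kappa'\ne0$, we get $\partial_\lambda\Psi(0,0,t)\ne0$ for all $t\in[0,1]$.

For small $\nu$, the implicit function theorem and compactness give an analytic solution $\lambda_\nu(t)$ of $\Psi(\nu,\lambda,t)=\Psi(0,0,t)$. It satisfies $\lambda_\nu(0)=0$ and tends to $0$ in $C^1$ as $\nu\to0$.

By (7), the numbers $\tilde e_j=G_\nu(z_j+\lambda_\nu)$ are affine in $q_j$. They define analytic functions $\tilde U,\tilde W$ that vanish at $0$ and are $C^1$-close to $U,W$, so they have positive derivatives. Take $\tilde G=G_\nu$ and $\tilde s=s\exp(\lambda_\nu)$ with small $\nu\ne0$. If $\lambda_\nu(t)=0$ for some $t>0$, Lemma 1 gives $\nu\zeta=0$ at some $\zeta>0$, which is impossible. ∎

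A fourth sensor gives a second point in Lemma 1, and this lets us eliminate the unknown shift.

**Theorem 1.** *Let two systems with $K\ge4$ sensors and analytic $d,\tilde d$ have the same readings, and suppose that $d$ is not generalized Pareto.*

*(a) We have $\tilde p=p$, and there is $c>0$ such that $\tilde d(cx)=d(x)$ wherever both sides are defined.*

*(b) There is $t_1>0$ such that $\tilde s=s$ and $\tilde e_j=ce_j$ on $[0,t_1]$.*

*(c) Let $N$ be the number of local extrema of $\kappa$ in $(0,z_K(1)]$, which is finite. One can take $t_1=1$ if $K\ge N+3$, or if the clocks of both systems are analytic on $[0,1]$.*

*Proof.* (a) By the mean value theorem and continuity of $g'$,

$$\frac{\log(y_1/y_j)}{\log(y_1/y_K)}=\frac{g(e_j)-g(e_1)}{g(e_K)-g(e_1)}\longrightarrow p_j\qquad(t\downarrow0).$$

Hence $\tilde p=p$. For $t>0$, both $G(z_j)$ and $\tilde G(z_j+\lambda)$ are therefore increasing affine functions of $p_j$. Lemma 1 gives

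$$\tilde\kappa(\zeta+\lambda(t))=\kappa(\zeta)\quad\text{at }K-2\text{ distinct points }\zeta\in(z_1(t),z_K(t)).\tag{8}$$

At these points, $\zeta$ and $\zeta+\lambda(t)$ are positive and tend to $0$ with $t$. Thus $\tilde\kappa(0)=\kappa(0)$.

By (3), the analytic function $\kappa$ is not constant, so it is injective on some interval $(0,\epsilon)$. Since $K-2\ge2$, equation (8) shows that $\tilde\kappa$ is not constant either. Near $0$ we can therefore write

$$\kappa=\kappa(0)\pm\phi^k,\qquad \tilde\kappa=\kappa(0)\pm\tilde\phi^{\,l}.$$

Here $k,l\ge1$ are integers, and $\phi,\tilde\phi$ are analytic, vanish at $0$ and have positive derivative there. By (8) the two signs agree. Consider the function

$$\Lambda(u)=\tilde\phi^{-1}(u^k)-\phi^{-1}(u^l),$$

which is analytic at $0$ and does not depend on $t$.

Let $t>0$ be small, let $\zeta$ satisfy (8), and put $u=\phi(\zeta)^{1/l}$. Then $\tilde\phi(\zeta+\lambda(t))=u^k$, so $\Lambda(u)=\lambda(t)$. Two different points $\zeta$ give two different points $u$ with this same value. Hence $\Lambda$ is not injective on any interval $(0,\epsilon)$. Being analytic, it is constant, and so $\Lambda\equiv\Lambda(0)=0$.

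It follows that $\tilde\kappa=\kappa$ just to the right of $0$, and then on their common domain. Integrating twice gives $\tilde G=cG$, which proves (a).

(b), (c) The two indices now join into one analytic function $\kappa$ on the union of their domains. Suppose that $\lambda(t_*)=0$ and that $[z_1(t_*),z_K(t_*)]$ contains at most $K-3$ positive points at which $\kappa$ has a local extremum. We claim that $\lambda=0$ near $t_*$.

Enlarge this interval slightly to a neighbourhood $J$ in $[0,\infty)$ that contains no further such points. For $t$ near $t_*$, both $z(t)$ and $z(t)+\lambda(t)$ have their coordinates in $J$.

If $\lambda\ne0$, a solution of $\kappa(\zeta+\lambda)=\kappa(\zeta)$ requires an extremum strictly between $\zeta$ and $\zeta+\lambda$. For small $|\lambda|$, each extremum accounts for at most one solution. Indeed, while $\zeta$ and $\zeta+\lambda$ straddle it, the two sides of the equation move strictly in opposite directions as $\zeta$ increases. There are thus at most $K-3$ solutions, and (8) forces $\lambda(t)=0$.

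Taking $t_*=0$ proves (b). If $K\ge N+3$, the zero set of $\lambda$ is open and closed in $[0,1]$, so it is the whole interval. If all clocks are analytic, then $\lambda=\tilde g(\tilde e_1)-g(e_1)$ is analytic, and it vanishes by (b). ∎

If shared ageing is absent and the duty cycles are known, the exception disappears and one sensor can be saved.

**Corollary 1 (only the dose is unknown).** *Let two systems with $K=3$, analytic $d,\tilde d$, the same positive rates and $U=\tilde U=0$ have the same readings. Then (a) and (b) hold. One can take $t_1=1$ if $W,\tilde W$ are analytic on $[0,1]$, or if $G/G'$ has at most one local extremum in $(0,z_3(1)]$.*

*Proof.* The function $\log\tilde G(z+\lambda)-\log G(z)$ takes the same value at $z_1,z_2,z_3$. By Rolle's theorem, (8) holds at two points with $G/G'$ and $\tilde G/\tilde G'$ in place of the indices. The function $G/G'$ is analytic and has derivative $1$ at $0$, so it is never constant. The proof above gives $\tilde G/\tilde G'=G/G'$, hence $\tilde G=cG$. Its remaining steps apply unchanged. ∎

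## 4 Correction of Noisy Signals

Analytic continuation is unstable, so noise calls for a different argument. We recover $G$ near $0$ from a quantitative form of (8). We then extend it outwards: three sensors locate a window, and the fourth gives $G$ at a new point.

**Theorem 2 (stability).** *There is $\gamma=\gamma(L,Z)>0$ such that the following holds for $m>\max(\gamma,4)$ and all $0<\eta\le\eta_0(L,Z,m,M)$. Let $G,\tilde G\in\mathcal G$, $p,\tilde p\in\mathcal P$ and $1/\rho\le X\le Z$. Suppose that for every $x\in[\sqrt\eta,X]$ there are a regular window $z$ of $(G,p)$ and a shift $\lambda$ with*

$$z_4=x,\qquad |\lambda|\le\rho x,\qquad z+\lambda\in I^4,\qquad \max_{j=1,2}D_j(\tilde G,\tilde p;z+\lambda)\le\eta.\tag{9}$$

*Put $\delta=\eta^{(m-\gamma)/(m+3)}$. Then there is $\lambda_0$ with $|\lambda_0|\le C\delta^{1/3}$ such that, for every regular window $z$ of $(G,p)$ with $z_3\le X$ and every $\lambda$ with $z+\lambda\in I^4$,*

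$$D_1(\tilde G,\tilde p;z+\lambda_0)\le C\delta,\qquad |\lambda-\lambda_0|\le\frac{C}{z_4^2}\big(\delta+D_1(\tilde G,\tilde p;z+\lambda)\big).\tag{10}$$

The proof is in the Appendix. A first consequence is uniqueness without analyticity.

**Corollary 2.** *If $m>\max(\gamma,4)$, two systems in $\mathcal C$ with the same noiseless readings have the same signal on $[0,1]$.*

*Proof.* By (6), the windows $z(t)$ and shifts $\lambda(t)$ satisfy (9) for every small $\eta$, with $X=z_4(1)$. Hence $|\lambda(t)|\le C\delta^{1/3}+C\delta/t^2$ for $t>0$. Let $\eta\to0$. ∎

A constant factor in the corrected signal does not affect relative trends. For fixed $t_0\in(0,1)$ we therefore use the loss

$$\ell(\hat z,z)=\inf_{\lambda\in\mathbb R}\ \max_j\ \sup_{t_0\le t\le1}|\hat z_j(t)-z_j(t)-\lambda|.$$

**Theorem 3 (minimax rate).** *Consider model (2) with $m\ge6\gamma+15$. For all large $n$, Algorithm 1 satisfies*

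$$\sup_{\mathcal C}\ \mathbb E\,\ell(\hat z,z)\le C\Big(\frac{\log n}{n}\Big)^{1/3}.$$

*Conversely, suppose that $\mathcal C$ contains a system with $2/L\le W'\le L-1/L$. Then, for all large $n$, every estimator has worst-case risk at least $c(\log n/n)^{1/3}$ over $\mathcal C$, even if it is given $s$, $d$, $U$ and the rates.*

*Proof.* **Noise.** The noise in $\bar Y_j^h(t)$ is piecewise linear in $t$. At its knots $k/n$ it is Gaussian with variance $\sigma_j^2/(nh)$. With probability at least $1-1/n$, it is therefore bounded by $C\sqrt{\log n/(nh)}$ for all $j$, all $t$ and both bandwidths. This bound is $O(h_1^2)$ for $h=h_1$ and $O(h_2)$ for $h=h_2$. We work on this event. Its complement contributes $O(1/n)$ to the risk, because $\hat z$ is bounded.

**Long averages.** Let $t\ge2h_1$. The mean of $\bar Y_j^{h_1}(t)$ is $\bar s(t)\langle d(e_j)\rangle$. Here $\bar s(t)\ge1/L$ is the averaged signal, and $\langle\cdot\rangle$ is the average over the same sampling times, reweighted by $s$. Since the clocks are Lipschitz, Taylor's formula gives

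$$\langle d(e_j)\rangle=d(\langle e_j\rangle)+O(h_1^2).$$

The weights do not depend on $j$, so $\langle e_j\rangle=\langle U\rangle+q_j\langle W\rangle$. Hence $\bar z_j(t)=g(\langle e_j\rangle)$ is an exact window of $(G,p)$, and

$$r_j^{h_1}(t)=\bar z_j(t)-\bar z_1(t)+O(h_1^2).\tag{11}$$

All sampling times involved lie in $[t/2,2t]$. As in (6), $\bar z_1(t)$ and the gaps are at least $t/\rho_0$, and $\bar z_4(t)\le\min(Z,\rho_0t)$. So $\bar z(t)$ is regular. It is continuous in $t$, with $\bar z_4(2h_1)\le Ch_1$. For large $n$,

$$X:=\bar z_4(1)\ge z_4(1)-Ch_1\ge z_3(1).$$

The defects are Lipschitz in $z$. By (11), the true pair $(G,p)$ with $\zeta=\bar z_1(t)$ makes the criterion in step 2 of order $h_1^2$. The same then holds for $(\hat G,\hat p)$.

Let $\zeta$ attain the inner minimum for $(\hat G,\hat p)$ at time $t$, and put $\lambda=\zeta-\bar z_1(t)$. Then $|\lambda|\le\rho_0t\le\rho\bar z_4(t)$. By (11), $\bar z(t)+\lambda$ lies in $I^4$ and has defects $O(h_1^2)$. Thus Theorem 2 applies with $(\tilde G,\tilde p)=(\hat G,\hat p)$ and $\eta=C'h_1^2$, where $C'$ is also large enough that $\sqrt\eta\ge\bar z_4(2h_1)$. The condition on $m$ gives

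$$\delta\le\eta^{5/6}\le Ch_2.$$

**Short averages.** For $t\ge t_0$, we have $r_j^{h_2}(t)=z_j(t)-z_1(t)+O(h_2)$. By the first part of (10), the candidate $\zeta=z_1(t)+\lambda_0$ in step 3 has defect $O(h_2)$. So does the minimizer. The second part of (10), with $\lambda=\hat\zeta(t)-z_1(t)$, gives

$$|\hat z_j(t)-z_j(t)-\lambda_0|\le Ch_2.\tag{12}$$

This proves the upper bound.

**Lower bound.** Start from the given system, and choose $J\asymp1/h$ disjoint intervals of length $h$ in $(t_0,1)$. For each interval, form an alternative by adding to $W$ a tent function supported there, with slopes $\pm1/L$. All alternatives lie in $\mathcal C$ and share $s$, $d$, $U$ and the rates.

Any two of these $J+1$ systems agree at $t_0$ and differ in $z_4$ by at least $ch$ at a peak. Their $\ell$-distance is therefore at least $ch/2$. For $nh\ge1$, their Kullback–Leibler divergence is at most $Cnh^3$. Take $h=c'(\log n/n)^{1/3}$, with $c'$ so small that this is at most $\frac1{10}\log J$.

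We use Fano's method in the following form (Tsybakov, 2009, Theorem 2.5). Suppose that $J+1\ge3$ hypotheses are pairwise $2\epsilon$ apart in a semi-distance, and that their divergences from the first are at most $\frac1{10}\log J$. Then under one of them any given estimator errs by at least $\epsilon$, with probability bounded below by an absolute constant. This gives the lower bound. ∎

**Remark 1 (absolute scale).** On the event used above, the constant in (12) satisfies $|\lambda_0|\le C(\log n/n)^{1/9}$. The absolute scale is therefore also recovered, although we do not claim that this exponent is optimal.

**Remark 2 (data fusion).** By (12), the corrected samples at times $k/n\ge t_0$ equal $\exp(\lambda_0)(1+O(h_2))\,(s+\varepsilon_j/d(e_j))$. Up to the first two factors, this is the input assumed by the Gaussian process fusion of Kolar et al. (2020).

## 5 Results for the Exponential Families

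We check our hypotheses on the two parametric families of Kolar et al. (2020). With $\omega=\exp(\theta_1\theta_2)$ and $\theta_1>0$, they are

$$d(x)=1-\omega+\omega\exp(-\theta_1x)+\theta_3x,$$

where $\theta_3=0$ in the family Exp and $\theta_3$ is free in ExpLin. We consider exposures at which $d>0$ and $d'<0$.

Here $d''$ is a decaying exponential. For a generalized Pareto function this happens only when $\xi=0$. The only exceptional member of either family is therefore $\exp(-\theta_1x)$, and Theorem 1 applies to all others.

For Exp, equation (3) gives $\kappa(g(x))=(1-\omega)\exp(\theta_1x)/\omega$ and $1+\kappa(g(x))=\theta_1/g'(x)>0$. It follows that

$$\kappa'=\kappa(1+\kappa),\qquad \kappa''-\kappa\kappa'=\kappa(1+\kappa)^2.$$

If $\theta_2\ne0$, neither expression vanishes. Four sensors then determine the whole signal for arbitrary continuous clocks, among all systems with analytic $d$. After a change of the unit of exposure, (5) also holds for suitable $L,Z$ and every $m$, with $M$ depending on $m$. So Theorem 3 applies when the clocks, rates and signal are as in $\mathcal C$. The algorithm does not need to know the parametric form.

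If $\theta_2=0$, the sensitivity decays purely exponentially. By Proposition 1, any continuous upward trend can then be inserted into the signal without changing a single reading.

## 6 Conclusion

In the model $e_j=U+q_jW$, additional sensors can replace exposure records. Among analytic degradation functions, the generalized Pareto functions are the only ones for which no number of sensors determines the signal. For all others, four sensors determine the function and the initial part of the signal, and Theorem 1(c) extends this to the whole mission. On the smooth nondegenerate class $\mathcal C$, four noisy sensors give the relative correction on $[t_0,1]$ at the same rate as a perfect reference.

Three questions remain open: the least smoothness that gives uniqueness, the optimal rate for the absolute scale, and an efficient implementation of the fitting step.

## A Appendix

Here $C_0$ denotes a constant that depends only on $L$ and $Z$ and may change from line to line. Other constants may also depend on $m$ and $M$. This distinction keeps $\gamma$ independent of $m$.

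### A.1 Locating a Window

**Lemma 2.** *Let $\tilde G\in\mathcal G$ and $\tilde p\in\mathcal P$, and let $z$ be an increasing vector with gaps in $[x/\rho,x]$. Write $D_j(\lambda)=D_j(\tilde G,\tilde p;z+\lambda)$. If $z+\lambda$ and $z+\lambda'$ lie in $I^4$, then*

$$x^2|\lambda-\lambda'|\le C_0\big(D_1(\lambda)+D_1(\lambda')\big),\qquad D_2(\lambda')\le C_0\big(D_2(\lambda)+D_1(\lambda)+D_1(\lambda')\big).$$

*Proof.* All comparisons in this proof have constants depending only on $L,Z$. Since $\tilde G'\asymp1$, each slope satisfies $S_j\asymp x$. With $R_j(\lambda)=\log(S_{j+1}/S_j)$, we thus have $D_j\asymp x|R_j|$.

By (4), $R_j'=\mathbb E[\tilde\kappa(\xi_2)-\tilde\kappa(\xi_1)]$, where $\xi_1\le\xi_2$ are random points of two adjacent intervals, with densities comparable to the uniform ones. We have $\mathbb E(\xi_2-\xi_1)\asymp x$, and $\tilde\kappa'$ has one sign with $|\tilde\kappa'|\asymp1$. Hence $R_j'$ has one sign and $|R_j'|\asymp x$. Therefore

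$$x|\lambda-\lambda'|\le C_0\big(|R_1(\lambda)|+|R_1(\lambda')|\big),\qquad |R_2(\lambda')|\le|R_2(\lambda)|+C_0x|\lambda-\lambda'|.$$

Multiplying by $x$ gives both claims. ∎

### A.2 Proof of Theorem 2

Put $\Delta=\max_j|\tilde p_j-p_j|$ and $w=\eta^{1/(m+3)}$. Since $m\ge5$, we have $\eta^{1/7}=o(w)$ as $\eta\to0$.

**Step 1: a first bound on the rates.** Take a window and shift from (9). The three slopes of $(G,p)$ at $z$ have a common value $S\asymp x$. The slopes of $(\tilde G,\tilde p)$ at $z+\lambda$ agree up to factors $1+O(\eta/x)$. Across the respective windows, $G'$ and $\tilde G'$ vary by factors $1+O(x)$.

The three ratios $(\tilde p_{j+1}-\tilde p_j)/(p_{j+1}-p_j)$ therefore agree up to factors $1+O(x+\eta/x)$. Both sets of gaps sum to $1$, so the choice $x=\sqrt\eta$ gives

$$\Delta\le C\sqrt\eta.$$

By cubic interpolation, there are $a,b$ with

$$\tilde p_j=\frac{p_j+ap_j^2+bp_j^3}{1+a+b}\quad(j=1,\dots,4),\qquad |a|+|b|\asymp\Delta.$$

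**Step 2: the information in one window.** Take a window and shift from (9) with $x\in[\eta^{1/7},w]$. The differences $\tilde G(z_j+\lambda)-\tilde G(z_1+\lambda)$ are proportional to $\tilde p_j+O(\eta/x)$. Put $H=G-G(z_1)$, so that $p_j=H(z_j)/S$. Cubic interpolation now gives the exact relation

$$\tilde G(z_j+\lambda)=A\Phi(z_j)+B,\qquad \Phi=H+\alpha H^2+\beta H^3,$$

where $A>0$ and

$$\alpha=\frac{a+O(\eta/x)}{S},\qquad \beta=\frac{b+O(\eta/x)}{S^2}.$$

Let $\mu=|\alpha|+|\beta|$. Then $\mu\le C\sqrt\eta/x^2\le C\eta^{1/14}x$. On $[z_1,z_4]$ we thus have $\Phi'>0$, and the index of $\Phi$ is $\kappa+\psi$, where

$$\psi=G'\,\frac{2\alpha+6\beta H}{1+2\alpha H+3\beta H^2}.$$

Define $\tau=\kappa^{-1}\circ(\kappa+\psi)$ on $[z_1,z_4]$. Since $\tau'=(\kappa'+\psi')/(\kappa'\circ\tau)$, Taylor's formula gives

$$\tau=\mathrm{id}+\psi/\kappa'+O(\mu^2),\qquad \tau'=1+(\psi/\kappa')'+O(\mu^2).$$

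In particular, $\tau$ takes values in $[x/(2\rho),2x]$. By Lemma 1,

$$\tilde\kappa(\zeta+\lambda)=\kappa(\tau(\zeta))\quad\text{at two points }\zeta\in(z_1,z_4).\tag{13}$$

As $|\lambda|\le\rho w$, this implies $|\tilde\kappa(0)-\kappa(0)|\le Cw$. Hence

$$T=\tilde\kappa^{-1}\circ\kappa$$

is defined on $[0,2w]$, with $|T|\le Cw$ and $\|T\|_{C^m}\le C$. It does not depend on the window.

By (13), $T(\tau(\zeta))-\zeta$ takes the value $\lambda$ twice. Rolle's theorem gives a point $\zeta$ with $T'(\tau(\zeta))\tau'(\zeta)=1$. At this point,

$$T'(\tau(\zeta))-1=-2\alpha\Big(\frac{G'}{\kappa'}\Big)'(\zeta)-6\beta\Big[\frac{G'^2}{\kappa'}+H\Big(\frac{G'}{\kappa'}\Big)'\Big](\zeta)+O(\mu^2).$$

We have $(G'/\kappa')'=G'(\kappa\kappa'-\kappa'')/\kappa'^2$ and $H=O(w)$. By (5), the coefficients of $\alpha$ and $\beta$ are bounded away from $0$ and $\infty$ in absolute value.

We have shown that for every $x\in[\eta^{1/7},w]$ there is a point $\zeta_x\in[x/(2\rho),2x]$ with

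$$T'(\zeta_x)-1=u_x\frac ax+v_x\frac b{x^2}+O\Big(\frac{\eta}{x^4}\Big),\qquad c\le|u_x|,|v_x|\le C.\tag{14}$$

**Step 3: combining scales.** Put $a_0=|a|/w$, $b_0=|b|/w^2$ and $\Sigma=a_0+b_0$. Note that $\eta/w^4=w^{m-1}$.

Apply (14) at $x=w(8\rho)^{-i}$ for $i=0,\dots,m-2$. The resulting $m-1$ points lie in $[0,2w]$ and are at least $cw$ apart. Lagrange interpolation of $T'-1$ at these points has remainder $O(w^{m-1})$, so

$$\sup_{[0,2w]}|T'-1|\le C(\Sigma+w^{m-1}).\tag{15}$$

The terms $a/x$ and $b/x^2$ in (14) grow as $x$ decreases, whereas the bound (15) does not. To use this, let $Q\ge1$ be a constant and compare (14) with (15), first at $x=w/Q^2$ and then at $x=w/Q$. For small $\eta$ this gives

$$cQ^4b_0\le CQ^2\Sigma+CQ^8w^{m-1},\qquad cQa_0\le CQ^2b_0+C\Sigma+CQ^4w^{m-1},$$

with $c,C$ independent of $Q$. Substituting the first inequality into the second and adding, we obtain

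$$\Sigma\le C\Sigma/Q+CQ^5w^{m-1}.$$

Fix $Q\ge2C$. Then $\Sigma\le Cw^{m-1}$, and hence $\Delta\le Cw^m$.

Put $\lambda_0=T(0)=O(w)$. By (15), $T(\zeta)=\zeta+\lambda_0+O(w^m)$ on $[0,w]$. Therefore $\tilde\kappa(\zeta+\lambda_0)=\kappa(\zeta)+O(w^m)$ there. Define

$$\bar G(\zeta)=\frac{\tilde G(\zeta+\lambda_0)-\tilde G(\lambda_0)}{\tilde G'(\lambda_0)},\qquad E(x)=\sup_{[0,x]}|\bar G-G|+\Delta+\eta.$$

The functions $\bar G$ and $G$ have the same value and slope at $0$, and their indices differ by $O(w^m)$ on $[0,w]$. Integrating twice gives

$$E(w)\le Cw^m.\tag{16}$$

**Step 4: extending outwards.** Let $z$ be any regular window of $(G,p)$, with common slope $S$. Then

$$|S_j(\bar G,\tilde p;z)-S|\le C_0E(z_3)\qquad(j=1,2).\tag{17}$$

In the notation of Lemma 2, $D_j(\lambda_0)=\tilde G'(\lambda_0)D_j(\bar G,\tilde p;z)$. Hence

$$D_1(\lambda_0)\le C_0E(z_3).\tag{18}$$

Now let $z$ and $\lambda$ come from (9), with $x\in[w,X]$. Lemma 2 and (18) give $D_2(\lambda_0)\le C_0E(z_3)$, so (17) also holds for $j=3$. Since

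$$\bar G(z_4)=\bar G(z_3)+(\tilde p_4-\tilde p_3)S_3(\bar G,\tilde p;z),\qquad G(z_4)=G(z_3)+(p_4-p_3)S,$$

we get $|\bar G(x)-G(x)|\le C_0E(z_3)$.

Regularity gives $z_3\le\vartheta x$ with $\vartheta=1-1/\rho$. Taking suprema, we find a constant $C_1=C_1(L,Z)\ge2$ such that

$$E(x)\le\max\{E(w),\,C_1E(\vartheta x)\}\qquad(w\le x\le X).$$

By induction, $E(x)\le C_1^kE(w)$ for $x\le\min(X,\vartheta^{-k}w)$. Define

$$\gamma=\frac{\log C_1}{\log(1/\vartheta)},$$

which depends only on $L$ and $Z$. Together with (16), this gives

$$E(X)\le Cw^{m-\gamma}=C\delta.$$

The first inequality in (10) now follows from (18), and the second from Lemma 2. Finally, apply (10) to the window and shift of (9) with $x=\delta^{1/3}$, which lies in $[\sqrt\eta,X]$ for small $\eta$. This yields

$$|\lambda_0|\le\rho x+C(\delta+\eta)/x^2\le C\delta^{1/3}.\qquad∎$$
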